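\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\arcsech}{arcsech}

\title[Sharp Legendre Conditions for Fractional Difference Problems]{Sharp Legendre Conditions\\ for Fractional Difference Problems\\ of the Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the sharp form of Legendre's condition for scalar variational problems with left and right fractional differences and fixed endpoints. When both orders equal $\alpha\in(0,1)$, it consists of four linear inequalities: two in the interior and one at each endpoint. A quadratic form in the two differences, with constant coefficients, is nonnegative on grids of every length if and only if all four hold. For general Lagrangians we let the step tend to zero, assuming that the Hessians stay bounded and that their principal parts converge uniformly to a continuous limit. Then, for all orders in $(0,1]$, our condition is necessary for minimality, and its strict form is equivalent to a G\aa rding inequality uniform in the step. For equal orders in $(0,1)$, the Morse index grows linearly if an interior inequality fails. It grows logarithmically, with an explicit constant, if the interior inequalities are strict and an endpoint inequality fails.
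\end{abstract}

\maketitle

\section{Introduction}

Sums and differences of noninteger order were studied by Miller and Ross \cite{MR} and by At\i c\i\ and Eloe \cite{AE}. Bastos, Ferreira and Torres \cite{BFT1} brought them into the calculus of variations. Their Lagrangian $L(t,u,v,w)$ depends on the unknown function, on its left difference of order $\alpha$, and on its right difference of order $\beta$. They obtained an Euler--Lagrange equation and a Legendre condition, and extended both to an arbitrary step $h>0$ in \cite{BFT2}. That Legendre condition says that the second variation is nonnegative on variations supported at one grid point.

The later discrete work known to us, for instance \cite{AT}, concerns first order conditions. In continuous time, Legendre's condition for a one-sided derivative was treated by Lazo and Torres \cite{LT}, by Bourdin and Ferreira \cite{BF}, who pointed out and overcame a difficulty caused by final constraints, and by Yusubov, Yusubov and Mahmudov \cite{YYM}. It has the classical form $L_{vv}\ge0$. These results do not say which triples $(P,Q,R)=(L_{vv},L_{vw},L_{ww})$ are compatible with a minimum when both differences are present.

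This is the question studied here. For $\alpha=\beta\in(0,1)$ and $c=\cos\pi\alpha$, the answer is given by the signs of
\begin{equation}\label{lambda}
\begin{aligned}
\lambda_1&=P+2cQ+R, &\qquad \lambda_2&=P-2Q+R,\\
\lambda_3&=P+2cQ+c^2R, & \lambda_4&=c^2P+2cQ+R.
\end{aligned}
\end{equation}
The first two matter on the whole interval, the third at the initial point, and the fourth at the final point. For the Lagrangian $\frac12(Pv^2+2Qvw+Rw^2)$ with constant coefficients, the inequalities $\lambda_i\ge0$ are necessary and sufficient for minimality on grids of every length (Theorem~\ref{thm:const}). For variable coefficients that converge as $h\to0$, they are necessary, and their strict form is equivalent to a uniform G\aa rding inequality. For unequal orders the same is true of a single inequality (Theorem~\ref{thm:main}). For equal fractional orders we also count the descent directions that appear when the condition fails, apart from borderline cases (Theorem~\ref{thm:index}).

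Several ideas in the proofs are borrowed. The factor $\cos\pi\alpha$ in the pairing of left and right derivatives is familiar from Ervin and Roop \cite{ER}. Additional conditions at the boundary for positivity of a second variation are known in elasticity \cite{SS}. Our key inequality (Theorem~\ref{thm:ext}) combines Nehari's device of changing a symbol by an analytic function \cite{Ne} with the Beurling--Deny passage to absolute values \cite{BD}. Coefficients are frozen by the usual quadratic partition of unity \cite{CFKS}. The linear count of descent directions is a routine use of locally Toeplitz theory \cite{GS}, which was applied to fractional difference matrices in \cite{DMS}. The logarithmic count uses a theorem of Widom \cite{Wi}.

Section~\ref{sec:pre} sets up the problem and states the results we quote. The theorems are proved in Section~\ref{sec:main}. The examples of Section~\ref{sec:ex} compare them with \cite{BFT1,BFT2}, and Section~\ref{sec:conc} lists what is left open.

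\section{Preliminaries}\label{sec:pre}

Let $h>0$, $N\ge2$, $b=a+Nh$, $t_j=a+jh$ and $I=\{0,\dots,N-1\}$. Write $(1-z)^\gamma=\sum_{n\ge0}g_n(\gamma)z^n$, and recall that $|g_n(\gamma)|\le C_\gamma(n+1)^{-1-\gamma}$. In terms of these coefficients, the operators of \cite{BFT1,BFT2} are as follows.

\begin{definition}
For $\alpha,\beta\in(0,1]$ and $j\in I$, the left and right fractional differences of $y:\{t_0,\dots,t_N\}\to\mathbb R$ are
\[
{}_a\Delta^\alpha y(t_j)=h^{-\alpha}\sum_{n=0}^{j+1}g_n(\alpha)y(t_{j+1-n}),\qquad
\Delta_b^\beta y(t_j)=h^{-\beta}\sum_{n=0}^{N-j}g_n(\beta)y(t_{j+n}).
\]
\end{definition}

Let $L(t,u,v,w)$ be of class $C^2$ in $(u,v,w)\in\mathbb R^3$. Problem (P) is
\[
\mathcal L(y)=h\sum_{j\in I}L\bigl(t_j,y(t_{j+1}),{}_a\Delta^\alpha y(t_j),\Delta_b^\beta y(t_j)\bigr)\longrightarrow\min,
\quad y(a)=A,\ y(b)=B.
\]
The problem of \cite{BFT1} is the case $h=1$. An \emph{extremal} is a critical point of (P), that is, a solution of its Euler--Lagrange equation with the given boundary values.

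We identify $f\in\ell^2(\mathbb Z)$ with $\sum f_jz^j$, where $z=e^{i\theta}$ and $0<\theta<2\pi$. A bounded function $\Phi$ on the circle, with Fourier coefficients $\Phi_n$, then acts by $(\Phi f)_j=\sum_k\Phi_{j-k}f_k$, and its adjoint is $\overline\Phi$. We write $\|f\|$ for the norm of $\ell^2(\mathbb Z)$, and $\|f\|_I$, $\|f\|_{j<0}$, and so on, for the norms of restrictions.

Let $V_N$ be the space of real sequences supported in $\{0,\dots,N-2\}$. A variation $\eta$ with $\eta(a)=\eta(b)=0$ corresponds to $u\in V_N$ through $u_j=\eta(t_{j+1})$. To a sequence $u$ we always associate
\[
v=(1-z)^\alpha u,\qquad w=z(1-\bar z)^\beta u .
\]
If $u\in V_N$, then $v_j=0$ for $j<0$ and $w_j=0$ for $j\ge N$. Let $H_j$ be the Hessian of $L$ in $(u,v,w)$, evaluated at $t_j$ along a function $\tilde y$, and put $H_j[\xi]=\bar\xi^{\,T}H_j\xi$ for $\xi\in\mathbb C^3$. The second variation of $\mathcal L$ at $\tilde y$ is $hS(u)$, where
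\[
S(u)=\sum_{j\in I}H_j\bigl[(u_j,h^{-\alpha}v_j,h^{-\beta}w_j)\bigr].
\]
At a local minimizer $S\ge0$ on $V_N$. The \emph{Morse index} $\ind S$ is the largest dimension of a subspace of $V_N$ on which $S$ is negative definite.

\begin{remark}\label{rem:refl}
The reflection $u_j\mapsto u_{N-2-j}$, with the two orders exchanged, turns $(v_j,w_j)$ into $(w_{N-1-j},v_{N-1-j})$ and preserves $\|u\|$. We use it to transfer estimates from one endpoint, or one difference, to the other.
\end{remark}

When $\alpha=\beta\in(0,1)$ we use the notation
\[
\mu=1-\alpha,\quad c=\cos\pi\alpha,\quad s=\sin\pi\alpha,\quad U(z)=(-z)^\mu,
\]
with the principal branch. On the circle $U=e^{i\mu(\theta-\pi)}$. Since $1-z=2\sin(\theta/2)e^{i(\theta-\pi)/2}$, we have $w=-Uv$. Set
\[
E(u)=\|v\|^2=\|w\|^2,\qquad \ell(u)=\|w\|_{j<0}^2,\qquad r(u)=\|v\|^2_{j\ge N}.
\]
For real constants $P,Q,R$ and $u\in V_N$ put
\begin{equation}\label{F}
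F(u)=\sum_{j\in I}\bigl(Pv_j^2+2Qv_jw_j+Rw_j^2\bigr)=\langle\sigma v,v\rangle-R\,\ell(u)-P\,r(u),
\end{equation}
where $\sigma(\theta)=P+R-2Q\cos(\mu(\theta-\pi))$. The function $\sigma$ is continuous on the circle. Its values fill the interval between $\lambda_1$, taken at $z=1$, and $\lambda_2$, taken at $z=-1$.

The next two results are needed only in Section~\ref{sec:index}.

\begin{theorem}[{\cite[Theorem 4.3]{Wi}, with the constant as corrected in \cite{Fe}}]\label{thm:widom}
For $x>0$, let $n(M,x)$ be the number of eigenvalues greater than $x$ of the positive definite matrix $G_M=\bigl(\frac1{\pi(j+k+1)}\bigr)_{0\le j,k<M}$. Then $n(M,x)/\log M\to W(x)$, where $W(x)=\pi^{-2}\arcsech x$ for $x<1$ and $W(x)=0$ for $x\ge1$.
\end{theorem}

\begin{theorem}[\cite{GS}]\label{thm:glt}
Fix $[a,b]$. Let the Hermitian $N\times N$ matrices $X_N$ be given by a fixed sum of products of matrices $(\Phi_{j-k})_{j,k\in I}$ and $\operatorname{diag}(\psi(t_j))_{j\in I}$, with continuous functions $\Phi$ and $\psi$. Let $\kappa(t,\theta)$ be the same expression in those functions. Then the empirical distribution of the eigenvalues of $X_N$ converges weakly to the distribution of $\kappa$ under normalized Lebesgue measure on $[a,b]\times[0,2\pi]$.
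\end{theorem}

\section{Main Results}\label{sec:main}

By \eqref{F}, the form $F$ differs from a Fourier multiplier only through the parts of $v$ and $w$ that lie outside $I$. We first bound these parts sharply, and then derive the optimality conditions.

\subsection{An Inequality for Left and Right Differences}

In this subsection $\alpha=\beta\in(0,1)$.

\begin{lemma}\label{lem:slit}
Let $\Phi$ be bounded and holomorphic in the slit disc $\{|z|<1\}\setminus[0,1)$, with $\Phi(\bar z)=\overline{\Phi(z)}$. Suppose that it extends continuously to the circle minus $\{1\}$ and to each side of $(0,1)$. Then
\[
\Phi_{-n}=-\frac1\pi\int_0^1\operatorname{Im}\Phi(\rho+i0)\,\rho^{n-1}\,d\rho,\qquad n\ge1.
\]
\end{lemma}

\begin{proof}
Apply Cauchy's theorem to $\Phi(z)z^{n-1}$. The circle contributes $2\pi i\,\Phi_{-n}$, and the two sides of the slit contribute $2i\int_0^1\operatorname{Im}\Phi(\rho+i0)\rho^{n-1}d\rho$. Small arcs around $0$ and $1$ contribute nothing in the limit.
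\end{proof}

Since $U(\rho+i0)=-\rho^\mu e^{i\pi\alpha}$, the lemma gives $U_{-n}=s/(\pi(n+\mu))$. Hence, for $f$ supported in $j\ge0$,
\begin{equation}\label{hankel}
\|Uf\|_{j<0}=s\|Gf\|,\qquad G=\Bigl(\frac1{\pi(j+k+1+\mu)}\Bigr)_{j,k\ge0}.
\end{equation}
Hilbert's inequality \cite[Chapter IX]{HLP} gives $\|G\|\le1$. The sequences that show its sharpness also provide our endpoint variations.

\begin{lemma}\label{lem:end}
For every $\varepsilon>0$ there is a real sequence $u$, with finite support in $j\ge0$, such that $\|v\|=1$ and $\|w-cv\|_{j\ge0}\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $f$ be the unit vector that is proportional to $(j+1)^{-1/2}$ for $0\le j<n$ and is zero elsewhere. As $n\to\infty$ we have $\|(1-z)f\|\to0$. The function $|U+c|^2$ is continuous on the circle, with value $s^2$ at $z=1$. Therefore $\|(U+c)f\|\to s$. Moreover,
\[
\sum_{k=1}^n\frac{\sqrt j}{(j+k)\sqrt k}\ge\int_{1/j}^{n/j}\frac{dx}{(1+x)\sqrt x},
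\]
and the integral is close to $\pi$ when $j$ and $n/j$ are large. It follows that $\langle Gf,f\rangle\to1$, so $\|(U+c)f\|_{j<0}\to s$ by \eqref{hankel}. Consequently $\|(U+c)f\|_{j\ge0}\to0$.

The function $(1-z)^\alpha$ is outer, so its polynomial multiples are dense in the Hardy space $H^2$ by Beurling's theorem \cite[Chapter 7]{Du}. Thus $f$ is a limit of unit vectors $v=(1-z)^\alpha u$, with $u$ real and finitely supported in $j\ge0$. Since $w-cv=-(U+c)v$, the lemma follows.
\end{proof}

\begin{theorem}[The exterior inequality]\label{thm:ext}
Let $\alpha=\beta\in(0,1)$. For all $N\ge2$ and $u\in V_N$,
\begin{equation}\label{ext}
\ell(u)+r(u)\le\sin^2\Bigl(\frac{\pi\alpha}2\Bigr)\,\|v+w\|^2 .
\end{equation}
No smaller constant is valid for all $N$.
\end{theorem}

\begin{proof}
Put $p=\sin^2(\pi\alpha/2)=(1-c)/2$ and $q=1-p$, and define
\[
D(z)=(1-z)^\alpha\,\frac{1-U(z)}{1+z},\qquad \omega(z)=1-q\,\frac{1+z}{1-U(z)} .
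\]
In the slit disc and on its boundary, $1-U$ vanishes only at $z=-1$, where it has a simple zero. Hence Lemma~\ref{lem:slit} applies to $D$, $D^2$ and $\omega^2$. On the circle, $D=\bigl((1-z)^\alpha+z(1-\bar z)^\alpha\bigr)/(1+z)$ is real, so $D$ and $D^2$ have even Fourier coefficients.

The sequence $Y=(1+z)u$ is supported in $I$, and $v+w=DY$. It therefore suffices to prove that
\begin{equation}\label{extY}
\|DY\|^2_{\mathbb Z\setminus I}\le p\,\|DY\|^2\qquad\text{for all real $Y$ supported in $I$.}
\end{equation}

\emph{Step 1: $|\omega|^2\le p$ on the circle.} We have $(1-U)\omega=p(1-U)+q(-z-U)$. Since $p+q=1$, this gives
\[
|1-U|^2|\omega|^2=p|1-U|^2+q\bigl(|z+U|^2-p|1+z|^2\bigr).
\]
With $x=|\theta-\pi|/2$ we have $|z+U|=2\sin\alpha x$ and $|1+z|=2\sin x$. The ratio $\sin\alpha x/\sin x$ increases on $(0,\pi/2]$, because $x\cot x$ decreases there. So the ratio is at most $\sqrt p$, and the last bracket is nonpositive.

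\emph{Step 2: signs of Fourier coefficients.} Let $z=\rho+i0$ with $0<\rho<1$. Then $1-U=1+\rho^\mu e^{i\pi\alpha}$ has argument in $(0,\pi\alpha/2)$, and
\[
|1-U|^2=q(1+\rho^\mu)^2+p(1-\rho^\mu)^2\ge q(1+\rho)^2 .
\]
Hence $|1-\omega|\le\sqrt q<1$ and $\operatorname{Im}\omega>0$. Both $D$ and $\omega$ thus lie in the open first quadrant, and Lemma~\ref{lem:slit} yields
\begin{equation}\label{signs}
D_n<0,\quad (D^2)_n<0\quad(n\ne0),\qquad (\omega^2)_{n}<0\quad(n<0).
\end{equation}

\emph{Step 3: duality.} By \eqref{signs}, replacing $Y$ with $|Y|$ does not decrease the left side of \eqref{extY}, and does not increase $\|DY\|^2=\sum(D^2)_{j-k}Y_jY_k$. So assume $Y\ge0$. Let $f=DY$, and let $f^-$ and $f^+$ be its restrictions to $j<0$ and to $j\ge N$. Both are nonpositive sequences. On the circle,
\[
\omega D=D-q(1-z)^\alpha,\qquad \bar\omega D=D-q(1-\bar z)^\alpha .
\]
Hence $\omega f=f$ on $j<0$, and $\bar\omega f=f$ on $j\ge N$. The left side of \eqref{extY} is therefore
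\[
T:=\|f^-\|^2+\|f^+\|^2=\langle f,\bar\omega f^-+\omega f^+\rangle .
\]
By Step 1 and the last inequality in \eqref{signs},
\[
\|\bar\omega f^-+\omega f^+\|^2\le pT+2\sum_{j<0,\;k\ge N}(\omega^2)_{j-k}f^-_jf^+_k\le pT .
\]
So $T\le\|f\|\sqrt{pT}$, which is \eqref{extY}.

For the sequences of Lemma~\ref{lem:end}, we have $\ell(u)\to s^2$ and $\|v+w\|^2\to2+2c$ as $\varepsilon\to0$. Since $s^2/(2+2c)=p$, the constant is optimal.
\end{proof}

\begin{corollary}\label{cor:dec}
Let $X(u)=\langle v,w\rangle$. The four quadratic forms
\[
e_1=\frac{E+X}{1+c}-\frac{\ell+r}{s^2},\qquad e_2=\frac{cE-X}{1+c},\qquad e_3=\frac{\ell}{s^2},\qquad e_4=\frac r{s^2}
\]
are nonnegative on $V_N$, and for all $P,Q,R$,
\begin{equation}\label{dec}
E=\sum_{i=1}^4e_i,\qquad F=\sum_{i=1}^4\lambda_ie_i .
\end{equation}
\end{corollary}

\begin{proof}
The inequality $e_1\ge0$ is \eqref{ext}. Since $-\operatorname{Re}U\le c$ on the circle, $e_2\ge0$. Direct addition gives $\sum e_i=E$ and $c(e_1+e_3+e_4)-e_2=X$. Now use $F=(P+R)E+2QX-R\ell-Pr$, together with $\lambda_3=\lambda_1-s^2R$ and $\lambda_4=\lambda_1-s^2P$.
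\end{proof}

\subsection{Optimality Conditions on a Fixed Grid}

The next theorem needs no regularity in $t$. Let $K$ be the largest operator norm of the matrices $H_j$, and let $K_0$ be the largest modulus of their entries $L_{uu}$, $L_{uv}$, $L_{uw}$. Denote by $\lambda_{i,j}$ the numbers \eqref{lambda} formed from the entries $L_{vv}$, $L_{vw}$, $L_{ww}$ of $H_j$. Finally, put
\[
\xi_h(\theta)=\bigl(1,\;h^{-\alpha}(1-z)^\alpha,\;h^{-\beta}z(1-\bar z)^\beta\bigr),\qquad z=e^{i\theta}.
\]

\begin{theorem}[Pointwise necessary conditions]\label{thm:nec}
Suppose that $\tilde y$ is a local minimizer for \textup{(P)}, or merely that $S\ge0$ on $V_N$. Let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] For each $\theta\in(0,2\pi)$ there is $m$, depending only on $\varepsilon,\theta,\alpha,\beta$, such that any $m$ consecutive indices of $I$ include an index $j$ with
\[
H_j[\xi_h(\theta)]\ge-\varepsilon K|\xi_h(\theta)|^2 .
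\]
\item[(ii)] Let $\alpha=\beta<1$. There is $m$, depending only on $\varepsilon$ and $\alpha$, such that if $N\ge m$, then
\[
\min\Bigl\{\max_{0\le j<m}\lambda_{3,j},\ \max_{N-m\le j<N}\lambda_{4,j}\Bigr\}\ge-\varepsilon K-mK_0(h^\alpha+h^{2\alpha}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The form $S$ is also nonnegative on complex variations, since its value is the sum of its values on the real and imaginary parts. Let the indices be $k,\dots,k+m-1$. Take $u_j=(m-1)^{-1/2}e^{-ij\theta}$ for $k\le j\le k+m-2$, and $u_j=0$ otherwise. Then $|\sum u_jz^j|^2$ is a Fej\'er kernel centred at $e^{i\theta}$. Hence $\|\Phi u-\Phi(e^{i\theta})u\|\to0$ as $m\to\infty$, for every continuous $\Phi$ and independently of $k$.

No component of $\xi=\xi_h(\theta)$ vanishes. So, given $\delta>0$, the sequence $(u,h^{-\alpha}v,h^{-\beta}w)$ is within $\delta|\xi|$ of $u\xi$ in $\ell^2$, for some $m$ depending only on $\delta,\theta,\alpha,\beta$. Then
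\[
0\le S(u)\le\sum_j|u_j|^2H_j[\xi]+(2\delta+\delta^2)K|\xi|^2 .
\]
Since $\sum|u_j|^2=1$, it suffices to choose $2\delta+\delta^2\le\varepsilon$.

(ii) Take $u$ from Lemma~\ref{lem:end}, with error $\delta\le\min\{1/2,\varepsilon/18\}$. Choose $m\ge2\|u\|^2+8\|u\|$ such that $u\in V_m$ and $\|v\|_{j\ge m}\le\delta$. On $I$, the pair $(v,w)$ is within $3\delta$ of the restriction of $(v,cv)$ to $j<m$. Both pairs have norm at most $\sqrt2$. Therefore
\[
0\le h^{2\alpha}S(u)\le\sum_{0\le j<m}v_j^2\lambda_{3,j}+9\delta K+K_0\bigl(h^{2\alpha}\|u\|^2+4h^\alpha\|u\|\bigr).
\]
As $\sum_{j<m}v_j^2\ge1/2$, the bound for $\lambda_3$ follows. Reflection gives the bound for $\lambda_4$.
\end{proof}

\begin{remark}
The condition of \cite{BFT1,BFT2} is $S(u)\ge0$ for $u$ supported at one index $k$. Suppose $H_j=H$ is constant. By Parseval's identity, as $k$ and $N-k$ tend to infinity, that condition becomes $\int_0^{2\pi}H[\xi_h(\theta)]\,d\theta\ge0$. In the same limit, part (i) gives $H[\xi_h(\theta)]\ge0$ for every $\theta$.
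\end{remark}

For constant coefficients, the necessary conditions just found are also sufficient.

\begin{theorem}[The exact condition for constant coefficients]\label{thm:const}
Let $\alpha=\beta\in(0,1)$ and $P,Q,R\in\mathbb R$. The following are equivalent.
\begin{enumerate}
\item[(i)] The four numbers \eqref{lambda} are nonnegative.
\item[(ii)] $F\ge0$ on $V_N$ for every $N\ge2$.
\item[(iii)] For all $N,h,A,B$, and every $L$ such that $L-\frac12(Pv^2+2Qvw+Rw^2)$ is convex in $(u,v,w)$, each extremal of \textup{(P)} is a global minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Identity \eqref{dec} shows that (i) implies (ii). If (ii) holds and $L$ is as in (iii), then $S\ge h^{-2\alpha}F\ge0$ along every function. So $\mathcal L$ is convex on the affine space of admissible functions, which gives (iii).

Assume (iii), and take $L=\frac12(Pv^2+2Qvw+Rw^2)$, $h=1$, $A=B=0$ and $\tilde y=0$. Then $K_0=0$ and $H_j[\xi_1(\theta)]=|1-z|^{2\alpha}\sigma(\theta)$. Since $N$ is arbitrary, Theorem~\ref{thm:nec} applies with every $\varepsilon>0$. It gives $\sigma\ge0$ and $\lambda_3,\lambda_4\ge0$, which is (i).
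\end{proof}

\subsection{The Sharp Legendre Condition}

We now fix $[a,b]$, $\alpha$ and $\beta$, put $h=(b-a)/N$, and let $N\to\infty$. For each $N$ we are given a Lagrangian, which may depend on $N$, and a function $\tilde y_N$. Let $S_N$ be the corresponding form $S$. We assume:
\begin{enumerate}
\item[(H)] The matrices $H_j$ are bounded uniformly in $j$ and $N$. There are continuous functions $P,Q,R$ on $[a,b]$ such that the entries $L_{vv},L_{vw},L_{ww}$ of $H_j$ differ from $P(t_j),Q(t_j),R(t_j)$ by $o(1)$, uniformly in $j\in I$.
\end{enumerate}
For example, (H) holds for a fixed $L$ with jointly continuous Hessian if $\tilde y_N$ and its two differences converge uniformly to continuous functions. We write $\lambda_i(t)$, $\sigma_t$ and $F_t$ for the objects formed from the constants $P(t),Q(t),R(t)$.

\begin{definition}
Condition (L) is the following requirement:
\[
\begin{array}{ll}
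\lambda_1,\lambda_2\ge0\text{ on }[a,b],\quad\lambda_3(a)\ge0,\quad\lambda_4(b)\ge0,&\text{if }\alpha=\beta<1;\\[2pt]
P\ge0\text{ on }[a,b],&\text{if }\alpha>\beta;\\[2pt]
R\ge0\text{ on }[a,b],&\text{if }\alpha<\beta;\\[2pt]
P-2Q+R\ge0\text{ on }[a,b],&\text{if }\alpha=\beta=1.
\end{array}
\]
It holds \emph{strictly} if all its inequalities are strict.
\end{definition}

\begin{theorem}[The sharp Legendre condition]\label{thm:main}
Let $\alpha,\beta\in(0,1]$ and assume \textup{(H)}.
\begin{enumerate}
\item[(i)] If $\tilde y_N$ is a local minimizer for infinitely many $N$, then \textup{(L)} holds.
\item[(ii)] Condition \textup{(L)} holds strictly if and only if there are $\delta,C>0$ such that, for all large $N$ and all $u\in V_N$,
\begin{equation}\label{garding}
S_N(u)\ge\delta\bigl(h^{-2\alpha}\|v\|_I^2+h^{-2\beta}\|w\|_I^2\bigr)-C\|u\|^2 .
\end{equation}
\item[(iii)] If \textup{(L)} holds strictly, then $\ind S_N$ is bounded. Moreover, there is $\varrho>0$ such that, for all large $N$, $S_N(u)>0$ for every nonzero $u\in V_N$ with at most $\varrho N$ nonzero entries.
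\end{enumerate}
\end{theorem}

The proof uses two lemmas.

\begin{lemma}\label{lem:compact}
Let $\gamma,\varepsilon>0$. There is $\varrho>0$ such that, for large $N$, the inequality $\|u\|^2\le\varepsilon N^{2\gamma}\|(1-z)^\gamma u\|^2$ holds for all $u\in V_N$ with at most $\varrho N$ nonzero entries. It also holds on a subspace of $V_N$ whose codimension is bounded in $N$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the indicator function of the arc $|\arg z|\le\Lambda/N$. If $\|\Pi u\|^2\le\frac12\|u\|^2$, then
\[
N^{2\gamma}\|(1-z)^\gamma u\|^2\ge\tfrac12(2\Lambda/\pi)^{2\gamma}\|u\|^2,
\]
which suffices for a large fixed $\Lambda$. If $u$ has at most $\varrho N$ nonzero entries, the Cauchy--Schwarz inequality gives $\|\Pi u\|^2\le(\varrho\Lambda/\pi)\|u\|^2$, and we take $\varrho=\pi/(2\Lambda)$. Finally, the form $\|\Pi u\|^2$ on $V_N$ has trace at most $\Lambda/\pi$, so at most $2\Lambda/\pi$ of its eigenvalues exceed $1/2$.
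\end{proof}

\begin{lemma}\label{lem:loc}
Assume \textup{(H)} and $\alpha=\beta<1$, and put $J_N=h^{2\alpha}S_N$. For each $\varepsilon>0$ there are points $a=\tau_1<\dots<\tau_k=b$, functions $\chi_1,\dots,\chi_k$ and a constant $C_\varepsilon$ with the following property. For large $N$ and $u\in V_N$, the sequences $u^i_j=\chi_i(t_j)u_j$ satisfy
\begin{multline}\label{loc}
\Bigl|J_N(u)-\sum_iF_{\tau_i}(u^i)\Bigr|+\Bigl|E(u)-\sum_iE(u^i)\Bigr|+\sum_{i>1}\ell(u^i)+\sum_{i<k}r(u^i)\\
\le\varepsilon E(u)+C_\varepsilon N^{-2\alpha}\|u\|^2 .
\end{multline}
\end{lemma}

\begin{proof}
Choose the points, and Lipschitz functions $\chi_i$ with $\sum\chi_i^2=1$ on $\mathbb R$, so that $P,Q,R$ are within $\varepsilon/16$ of their values at $\tau_i$ on $[a,b]\cap\operatorname{supp}\chi_i$. We also require $\chi_i$ to vanish near $(-\infty,a]$ if $i>1$, and near $[b,\infty)$ if $i<k$.

Insert $\sum\chi_i(t_j)^2=1$ into the part of $J_N$ that is quadratic in $(v,w)$, and freeze the coefficients of the $i$th term at $\tau_i$. The error is at most $(\varepsilon/4+o(1))E(u)$. The commutators of multiplication by $\chi_i(t_j)$ with $(1-z)^\alpha$ and with $z(1-\bar z)^\alpha$ have norm at most
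\[
C_\varepsilon\sum_{n\ge0}|g_n(\alpha)|\min\{1,(n+1)/N\}=O(N^{-\alpha}).
\]
So moving the $\chi_i$ inside the differences, in $J_N$ and in $E$, costs
\begin{equation}\label{lower}
O\bigl(N^{-\alpha}\|u\|E(u)^{1/2}+N^{-2\alpha}\|u\|^2\bigr).
\end{equation}
The terms of $J_N$ containing $L_{uu},L_{uv},L_{uw}$ are also of size \eqref{lower}.

If $i>1$, then $u^i_j=0$ for $j\le\delta N$, with a fixed $\delta>0$. Hence
\[
\ell(u^i)^{1/2}\le\|u\|\sum_{n\ge\delta N}|g_n(\alpha)|=O(N^{-\alpha})\|u\|.
\]
The same bound holds for $r(u^i)^{1/2}$ if $i<k$. Young's inequality applied to \eqref{lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix $t\in[a,b]$, $\theta$ and $\varepsilon$. Theorem~\ref{thm:nec}(i) supplies indices $j=j(N)$ with $t_j\to t$. As $h\to0$, the vector $\xi_h(\theta)/|\xi_h(\theta)|$ tends to a unimodular multiple of
\[
(0,1,0),\qquad(0,0,1),\qquad\text{or}\qquad 2^{-1/2}\bigl(0,1,-e^{i(1-\alpha)(\theta-\pi)}\bigr),
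\]
according as $\alpha>\beta$, $\alpha<\beta$ or $\alpha=\beta$. Let $N\to\infty$ and then $\varepsilon\to0$. Since $\theta$ is arbitrary, we obtain all the inequalities that (L) requires on $[a,b]$. The two endpoint inequalities follow in the same way from Theorem~\ref{thm:nec}(ii). Note that only $S_N\ge0$ was used.

(ii) Inequality \eqref{garding} says that the form built from the matrices $H_j+\operatorname{diag}(C,-\delta,-\delta)$ is nonnegative. By the proof of (i), the triple $(P-\delta,Q,R-\delta)$ then satisfies (L). So $(P,Q,R)$ satisfies it strictly.

Conversely, suppose that all the quantities in (L) are at least $\delta_0>0$. If $\alpha=\beta=1$, then $w=-v$, and \eqref{garding} follows from Young's inequality. If $\alpha=\beta<1$, we use Lemma~\ref{lem:loc}. By Corollary~\ref{cor:dec},
\[
\sum_iF_{\tau_i}(u^i)\ge\delta_0\sum_iE(u^i)-C\sum_{i>1}\ell(u^i)-C\sum_{i<k}r(u^i),
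\]
with $C$ independent of $\varepsilon$. For small $\varepsilon$, \eqref{loc} now gives $J_N(u)\ge\frac12\delta_0E(u)-C'N^{-2\alpha}\|u\|^2$. This implies \eqref{garding}, because $\|v\|_I^2+\|w\|_I^2\le2E(u)$.

For unequal orders we need an auxiliary estimate. Let $0<\gamma<\alpha\le1$ with $\gamma\ne1/2$. Corollary~\ref{cor:dec}, for the order $\gamma$ and $(P,Q,R)=(1,0,0)$, gives
\[
|\cos\pi\gamma|\,\|(1-z)^\gamma u\|\le\|(1-z)^\gamma u\|_I .
\]
On $I$, the sequence $(1-z)^\gamma u$ is the convolution of $v|_I$ with $(g_n(\gamma-\alpha))_{0\le n<N}$, whose $\ell^1$ norm is $O(N^{\alpha-\gamma})$. Hence
\begin{equation}\label{embed}
h^{-\gamma}\|(1-z)^\gamma u\|\le Ch^{-\alpha}\|v\|_I .
\end{equation}
If $\alpha>\beta$, take such a $\gamma$ in $(\beta,\alpha)$. Use $x^{2\beta}\le\varepsilon x^{2\gamma}+C_\varepsilon$ with $x=|1-z|/h$, and then \eqref{embed}, to get
\[
h^{-2\beta}\|w\|^2\le C\varepsilon h^{-2\alpha}\|v\|_I^2+C_\varepsilon\|u\|^2 .
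\]
For large $N$, Young's inequality also gives
\[
S_N(u)\ge\tfrac12\delta_0h^{-2\alpha}\|v\|_I^2-C\bigl(h^{-2\beta}\|w\|^2+\|u\|^2\bigr).
\]
For small $\varepsilon$ these two bounds imply \eqref{garding}. The case $\alpha<\beta$ follows by Remark~\ref{rem:refl}.

(iii) Fix $\gamma\in(0,\alpha)$ with $\gamma\neq1/2$. By \eqref{garding} and \eqref{embed}, there is $\delta'>0$ such that $S_N(u)\ge\delta'N^{2\gamma}\|(1-z)^\gamma u\|^2-C\|u\|^2$. Apply Lemma~\ref{lem:compact} with $\varepsilon<\delta'/C$.
\end{proof}

\begin{remark}\label{rem:sharp}
Suppose that the $\tilde y_N$ are extremals and that (L) holds strictly. Add $\frac C2(u-\tilde y_N(t+h))^2$ to $L$. Then $\tilde y_N$ is still an extremal, $L_{vv},L_{vw},L_{ww}$ are unchanged, and by \eqref{garding} $\tilde y_N$ is a strict local minimizer for all large $N$. So no necessary condition on $(P,Q,R)$ can exclude a triple that satisfies (L) strictly.
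\end{remark}

\subsection{The Morse Index}\label{sec:index}

We write $x_\pm=\max\{\pm x,0\}$, and $\operatorname{meas}$ for normalized Lebesgue measure on $[a,b]\times[0,2\pi]$.

\begin{theorem}[The number of descent directions]\label{thm:index}
Let $\alpha=\beta\in(0,1)$ and assume \textup{(H)}.
\begin{enumerate}
\item[(i)] Every limit point of $N^{-1}\ind S_N$ lies between $\operatorname{meas}\{\sigma_t(\theta)<0\}$ and $\operatorname{meas}\{\sigma_t(\theta)\le0\}$. The first number is positive if $\lambda_1$ or $\lambda_2$ is negative somewhere.
\item[(ii)] If $\lambda_1,\lambda_2>0$ on $[a,b]$, then
\begin{equation}\label{log}
\lim_{N\to\infty}\frac{\ind S_N}{\log N}
=\frac1{\pi^2}\left(\arcsinh\sqrt{\frac{\lambda_3(a)_-}{\lambda_1(a)}}+\arcsinh\sqrt{\frac{\lambda_4(b)_-}{\lambda_1(b)}}\right).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On $I$, the sequences $v$ and $w$ are obtained from $u$ by Toeplitz matrices. Up to a perturbation of norm $o(1)$, the matrix of $J_N$ is thus obtained by deleting the last row and column of a matrix as in Theorem~\ref{thm:glt}, with $\kappa=|1-z|^{2\alpha}\sigma_t(\theta)$. Neither the perturbation nor the deletion changes the limiting distribution of eigenvalues. This proves the bounds. The last assertion follows from the continuity of $\sigma$.

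(ii) Put
\[
x_a=\Bigl(\frac{\lambda_1(a)}{s^2R(a)_+}\Bigr)^{1/2},\qquad x_b=\Bigl(\frac{\lambda_1(b)}{s^2P(b)_+}\Bigr)^{1/2},
\]
allowing the value $+\infty$, with $W(+\infty)=0$. Since $\lambda_3=\lambda_1-s^2R$ and $\lambda_4=\lambda_1-s^2P$, the right side of \eqref{log} equals $W(x_a)+W(x_b)$.

Extend $G$ and $G_M$ by zero to $\ell^2(\mathbb Z)$, and let $\Pi$ be the indicator function of a fixed arc centred at $z=1$. The operators
\begin{equation}\label{HS}
G\mathbf 1_{[0,M)}-G_M,\qquad(1-z)G_M,\qquad G_M(1-\Pi)
\end{equation}
have Hilbert--Schmidt norms bounded in $M$. Indeed, the entries of the first are $O((j+k+1)^{-2})$ for $0\le j,k<M$, and $O(1/j)$ for $j\ge M>k$. Those of the second are $O((j+k+1)^{-2})$, except in rows $0$ and $M$, where they are $O((k+1)^{-1})$. The adjoint of the third is the second multiplied by the bounded function $(1-\Pi)/(1-z)$. So, for fixed $\varepsilon>0$, each operator in \eqref{HS} has norm at most $\varepsilon$ on a subspace of codimension $O(1)$. Here and below, $O(1)$ means bounded as $N\to\infty$ with the other parameters fixed.

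\emph{Upper bound.} Fix $0<x<x_a$ and $0<x'<x_b$. The function $\sigma_t$ is positive and continuous, and equals $\lambda_1(t)$ at $z=1$. So we can choose the arc and $\delta>0$ such that
\begin{equation}\label{arc}
\sigma_t\ge\delta\ \text{ for all }t,\qquad \sigma_a\ge\delta+s^2R(a)_+x^2\,\Pi,\qquad \sigma_b\ge\delta+s^2P(b)_+x'^2\,\Pi .
\end{equation}
Apply Lemma~\ref{lem:loc} with $\varepsilon<1/4$, and let $f=(1-z)^\alpha u^1$. By Lemma~\ref{lem:compact} and \eqref{HS}, we can impose $O(1)$ linear conditions on $u$ so that the right side of \eqref{loc} is at most $2\varepsilon E(u)$ and
\[
\|(G\mathbf 1_I-G_N)f\|+\|G_N(1-\Pi)f\|\le\varepsilon\|f\|.
\]
A further $n(N,x)$ conditions ensure that $\|G_N\Pi f\|\le x\|\Pi f\|$.

Normalize $E(u)=1$. Then $\|f\|^2\le2$ and $\|f\|^2_{j\ge N}=r(u^1)\le2\varepsilon$. Hence $\|Gf\|\le x\|\Pi f\|+C\sqrt\varepsilon$, where from now on $C$ does not depend on $\varepsilon$. By \eqref{F}, \eqref{hankel} and \eqref{arc},
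\[
F_a(u^1)\ge\delta E(u^1)-C\sqrt\varepsilon .
\]
By reflection, $n(N,x')+O(1)$ more conditions give the same bound for $F_b(u^k)$. For the other pieces, \eqref{F} and \eqref{loc} give
\[
\sum_{1<i<k}F_{\tau_i}(u^i)\ge\delta\sum_{1<i<k}E(u^i)-C\varepsilon .
\]
Adding up, $J_N(u)\ge\delta-C\sqrt\varepsilon$, which is positive for small $\varepsilon$. Thus $\ind S_N\le n(N,x)+n(N,x')+O(1)$. Apply Theorem~\ref{thm:widom}, and let $x\uparrow x_a$ and $x'\uparrow x_b$.

\emph{Lower bound.} Suppose $x_a<1$, and fix $x\in(x_a,1)$. Fix also $\gamma\in(0,1)$ and an integer $d$ with $d(1-\gamma)>\alpha$, and put $M=\lfloor N^\gamma\rfloor$. Let $f$ range over the span of the eigenvectors of $G_M$ with eigenvalues greater than $x$. Then $\|G_Mf\|\ge x\|f\|$, and $f=G_Mf'$ with $\|f'\|\le\|f\|/x$. By \eqref{HS}, after $O(1)$ linear conditions we have
\[
\|(1-z)f\|+\|Gf-G_Mf\|\le\varepsilon\|f\|.
\]
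After $d$ more conditions, $f=(1-z)^d\varphi$ with $\varphi$ supported in $[0,M)$. We recover $\varphi$ by $d$ partial summations on $[0,M)$, so $\|\varphi\|\le M^d\|f\|$.

At $z=1$ the continuous function $\sigma_a$ has the value $\lambda_1(a)<s^2R(a)x^2$. Hence, for a small fixed $\varepsilon$, there is $\delta>0$ independent of $N$ such that
\begin{multline}\label{neg}
\sum_{j\ge0}\bigl(P(a)f_j^2-2Q(a)f_j(Uf)_j+R(a)(Uf)_j^2\bigr)\\
=\langle\sigma_af,f\rangle-s^2R(a)\|Gf\|^2\le-\delta\|f\|^2 .
\end{multline}
Let $u^a\in V_N$ be the restriction of $(1-z)^{d-\alpha}\varphi$ to $j\le N-2$. The discarded part has norm at most
\[
\|\varphi\|\sum_{n\ge N-M}|g_n(d-\alpha)|\le CM^dN^{\alpha-d}\|f\|=o(1)\|f\|.
\]
So the pair $(v,w)$ of $u^a$ is within $o(1)\|f\|$ of $(f,-Uf)$. Put $M'=\sqrt{MN}$. Since $U$ has bounded variation, $U_n=O(1/|n|)$, and therefore
\[
\|Uf\|^2_{j\ge M'}\le\frac{CM}{M'-M}\,\|f\|^2=o(1)\|f\|^2.
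\]
On $I$, the pair $(v,w)$ of $u^a$ is thus supported in $[0,M')$, up to an error $o(1)\|f\|$. On that set the coefficients tend uniformly to $P(a),Q(a),R(a)$, because $M'/N\to0$.

If $x_b<1$, the reflected construction with $x'\in(x_b,1)$ gives sequences $u^b$, depending linearly on a parameter $f^*$. An endpoint with $x_a\ge1$ or $x_b\ge1$ is simply omitted. The two supports are disjoint for large $N$. By \eqref{neg} and its reflection, with the smaller of the two values of $\delta$, the part of $J_N(u^a+u^b)$ that is quadratic in $(v,w)$ is at most $-\frac\delta2(\|f\|^2+\|f^*\|^2)$. In particular, the map $(f,f^*)\mapsto u^a+u^b$ is injective.

For large $N$ we also have $E(u^a+u^b)\le3(\|f\|^2+\|f^*\|^2)$. The remaining terms of $J_N$ are of size \eqref{lower}. By Lemma~\ref{lem:compact}, they are at most $\frac\delta{12}E(u^a+u^b)$ after $O(1)$ further conditions. Therefore $\ind S_N\ge n(M,x)+n(M,x')-O(1)$. Apply Theorem~\ref{thm:widom}, and let $\gamma\uparrow1$, $x\downarrow x_a$ and $x'\downarrow x_b$.
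\end{proof}

\section{Examples}\label{sec:ex}

In the three examples $\alpha=\beta=1/2$, so that
\[
(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(P+R,\;P-2Q+R,\;P,\;R).
\]
In the first two, $L=\frac12(Pv^2+2Qvw+Rw^2)$, $A=B=0$ and $\tilde y=0$. The Morse index then depends on $N$ but not on $h$, so the conclusions apply to $h=1$. The Legendre condition of \cite{BFT1,BFT2} takes the form
\begin{equation}\label{old}
P\sum_{n=0}^{N-1-k}g_n(\tfrac12)^2-2Q+R\sum_{n=0}^{k+1}g_n(\tfrac12)^2\ge0,\qquad0\le k\le N-2 .
\end{equation}
Both sums lie between $5/4$ and $\sum_{n\ge0}g_n(\frac12)^2=4/\pi$.

\begin{example}
Let $(P,Q,R)=(1,2/\sqrt3,1)$. The left side of \eqref{old} is at least $5/2-4/\sqrt3>0$ for all $N$ and $k$. However, $\lambda_2<0$, and $\sigma(\theta)<0$ exactly when $|\theta-\pi|<\pi/3$. By Theorem~\ref{thm:index}(i), $\ind S_N\sim N/3$.
\end{example}

\begin{example}
Let $(P,Q,R)=(2,0,-1)$. The left side of \eqref{old} is at least $5/2-4/\pi>0$. Here $\sigma\equiv1$, so the interior inequalities hold strictly as well. But $\lambda_4=-1$, and Theorem~\ref{thm:index}(ii) gives
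\[
\ind S_N\sim\frac{\log(1+\sqrt2)}{\pi^2}\,\log N .
\]
For large $N$ the extremal is not a minimizer. Of the four inequalities, only the one at $b$ detects this.
\end{example}

\begin{example}
Let $L=v^2+vw+\phi(t,u)$, with $\phi$ convex and $C^2$ in $u$. This Lagrangian is not convex, so sufficient conditions based on convexity of $L$ do not apply. For $(P,Q,R)=(2,1,0)$ the numbers \eqref{lambda} are $2,0,2,0$. By Theorem~\ref{thm:const}, every extremal is a global minimizer, for all $N$, $h$, $A$ and $B$.
\end{example}

\section{Conclusion}\label{sec:conc}

For equal orders in $(0,1)$, the inequality of Theorem~\ref{thm:ext} writes the constant-coefficient form $F$ as a combination of four fixed nonnegative forms, on grids of every length. The signs of the four coefficients give the Legendre condition. It is necessary and sufficient in the sense of Theorem~\ref{thm:const}. Under hypothesis (H), and for all orders in $(0,1]$, condition (L) is necessary and is best possible in the sense of Remark~\ref{rem:sharp}.

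Some questions remain. For variable coefficients, Theorems~\ref{thm:main} and \ref{thm:index} are asymptotic in $N$, and they do not give the exact growth of the index when (L) holds but not strictly. As in the classical theory, the strict Legendre condition does not by itself imply minimality on the whole interval; a condition of Jacobi type must be added. Finally, we do not know an analogue of Theorem~\ref{thm:const} for unequal orders or for vector-valued unknowns.

\end{document}
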